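# TOEPLITZ MATRICES THAT THE CIRCULANT PRECONDITIONER CANNOT TELL APART

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Toeplitz matrix with positive symbol $f$ in the Wiener class is preconditioned by Strang's circulant, its outlying eigenvalues approach limits $1/(1\pm\nu_j)$. Chan and Strang noticed that $1/f$ gives the same limits. This paper asks which other symbols do. A second operation, which inverts the triangular half of the matrix, also preserves the limits. It is proved that these two operations explain every coincidence when the $\nu_j$ are simple and summable. Up to a constant factor, two such symbols with the same limits are joined through Hermitian matrices by finitely many operations: exactly if they are rational, and otherwise to any accuracy in the Wiener norm. For an eigenvalue of multiplicity $m$, the classification is completed by $2m-2$ explicit invariants. A rational symbol with simple $\nu_j$ can be carried to the symbol of a band matrix. If it is also even, alternating the two operations splits it into first-order factors whose own eigenvalues converge to the $\nu_j$.

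**Key words.** Toeplitz, circulant, Hankel, isospectral, canonical correlations

**AMS(MOS) subject classifications.** 65F, 47B35

**1. Introduction.** Let $A=A_n$ be the Toeplitz matrix of order $n$ with entries $a_{j-k}$. Throughout this paper its ***symbol***

$$f(z)=\sum_{-\infty}^{\infty}a_kz^k,\qquad z=e^{i\theta},$$

is positive and has finite Wiener norm $\sum|a_k|$. We allow complex entries, so $A$ is Hermitian positive definite. Strang [1] proposed to precondition $A$ by the circulant $C$ with the same central diagonals.

Chan and Strang [2] found what becomes of the spectrum of $C^{-1}A$ as $n\to\infty$. The answer involves the singly infinite matrices $T=(a_{j-k})$ and $H=(a_{j+k+1})$, with $j,k\geq0$. In a form that allows complex entries, their eigenvalue problem is

$$H\bar u=\nu Tu,\qquad \nu>0.\tag{1}$$

We call the numbers $1>\nu_1\geq\nu_2\geq\cdots$ the ***eigenvalues of*** $f$. For real entries they are the absolute values of the nonzero eigenvalues of $T^{-1}H$. The limiting spectrum of $C^{-1}A$ consists of the point 1 and the pairs $1/(1\pm\nu_j)$. The ratio within a pair is

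$$\kappa_j=\frac{1+\nu_j}{1-\nu_j},$$

and $\kappa_1$ is the limiting condition number.

A parenthesis in [2, §10] remarks that $f$ and $1/f$ have the same eigenvalues. Thus a band matrix and a full matrix can look alike after preconditioning. Our question is how far that goes: *which symbols have the same eigenvalues as $f$, and how are they obtained from $f$?*

There is a second operation, as elementary as the reciprocal, that leaves the eigenvalues alone. The two do not commute. We show that together they reach every symbol with the same eigenvalues, exactly or in the limit, provided that those eigenvalues are simple and have a finite sum. We also find the precise obstruction created by multiple eigenvalues. The reason is that in suitable coordinates the operations become a rotation and a stretch. The angle is the same for all eigenvalues, but the stretch depends on $\kappa_j$, and that allows each eigenvector to be steered separately.

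*Note on earlier work.* The preconditioning literature after [2] concentrates on clustering and on rates of convergence; see [3]. The $\nu_j$ are also the canonical correlations between the past and future of a time series [4], [5], and the singular values of a Hankel operator. Inverse problems for Hankel operators are well understood [6], [7]. For rational functions, Ober's balanced forms [8] and the spectral data of Pocovnicu [9] and Gérard and Pushnitski [10] give coordinates on isospectral sets. Our coordinates are adapted from those, and our invariants for a multiple eigenvalue play the part of the Blaschke products in [10]. We claim no novelty for the invariance under either operation alone. What we have not found elsewhere is that the two operations *generate* the isospectral sets, or the solution of the iteration that alternates them.

**2. Two moves.** A positive constant factor in $f$ has no effect on $C^{-1}A$, and we allow such factors freely. The two ***moves*** are

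$$\text{(I)}\quad f\to\frac1f,\qquad\qquad\text{(II)}\quad f=\operatorname{Re}F\to\operatorname{Re}\frac1F=\frac f{|F|^2}.$$

Here $F=a_0+ic+2\sum_{k\geq1}a_kz^k$, and the real constant $c$ is ours to choose. Since $\operatorname{Re}F>0$ in the closed disk, Wiener's lemma shows that both moves produce symbols. Each is undone by a move of the same kind.

Move II is easily seen on the finite matrices. Write $A=\frac12(L+L^*)$ with $L$ lower triangular Toeplitz, and replace $L$ by $L^{-1}$. The new Toeplitz matrix is $L^{-1}AL^{-*}$.

*Example* 1. Let $Q=1-z+\frac14z^2$ and $P=1+\frac35z-\frac14z^2$. On the circle $\operatorname{Re}(P\bar Q)$ is a positive constant. Therefore $|Q|^{-2}$ is a multiple of $\operatorname{Re}(P/Q)$, and $|P|^{-2}$ is a multiple of $\operatorname{Re}(Q/P)$. The moves I, II, I carry $|Q|^2$, the pentadiagonal example of [2], to $|P|^2$. Both have eigenvalues $.8257$ and $.0757$.

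One definition is needed for multiple eigenvalues. We identify a vector with the power series that has those coefficients, and we put

$$\xi=i\,\frac{z+1}{z-1}=\cot\frac\theta2 .$$

The solutions of (1) in $l^2$ form a real vector space $E_\nu$, whose dimension $m$ is the multiplicity of $\nu$. Lemma 3 will show that it has a basis $h,\xi h,\dots,\xi^{m-1}h$. With the normalization $\int f|h|^2\,d\theta/2\pi=1$, the vector $h$ is unique up to sign. The ***shape*** of the eigenvalue is the list of $2m-2$ numbers

$$\int\xi^l\,f\,|h|^2\,\frac{d\theta}{2\pi},\qquad l=1,\dots,2m-2.\tag{2}$$

For a simple eigenvalue this list is empty.

THEOREM 1. *Let $f$ and $g$ be positive functions in the Wiener class.*

(a) *If $f$ is rational, then $g$ is obtained from $f$ by finitely many moves if and only if $f$ and $g$ have the same eigenvalues, with the same multiplicities and shapes.*

(b) *If $\sum\nu_j(f)<\infty$, the same condition is necessary and sufficient for $g$ to be a limit, in the Wiener norm, of symbols obtained from $f$ by finitely many moves.*

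*In both parts, when the eigenvalues of $f$ are simple, the only condition is that $g$ have the same list of eigenvalues.*

It follows that on symbols with simple summable eigenvalues, any continuous quantity unchanged by the moves is a function of the limiting spectrum of $C^{-1}A$.

*Example* 2. The test matrices of [2] that belong to the Wiener class have $a_k=(1+|k|)^{-r}$ with $r>1$. These are moments of a positive measure on $(0,1)$, so $H$ is positive semidefinite. Its trace is finite, and hence so is $\sum\nu_j$. The imaginary part $y$ of a solution of (1) satisfies $Hy=-\nu Ty$ and must vanish. But $h$ and $\xi h$ cannot both have real coefficients. Thus the eigenvalues are simple, and the last sentence of Theorem 1 applies.

The proof occupies §§3–8. The last two sections give the reduction to a band matrix and the iteration for real matrices.

**3. The eigenvalue problem on the circle.** From now on we write $Ku$ for the left side of (1), and a bar over a function conjugates its values. Let $P_+$ keep the nonnegative powers of $z$, and let $Ju=\bar z\bar u$. Then $Tu=P_+(fu)$ and $Ku=P_+(fJu)$. Since $J$ exchanges the nonnegative and negative powers, and commutes with multiplication by $f$, equation (1) says that

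$$fu=p+\nu Jp\tag{3}$$

for some power series $p$. Necessarily $p=Tu$.

The compact matrix $V=T^{-1/2}H(T^{-1/2})^T$ is complex symmetric. By its Takagi factorization, the $\nu_j$ are its nonzero singular values. The ***energy product*** $\langle Tu,u'\rangle$ is real on each $E_\nu$, and different eigenspaces are orthogonal in it.

*Remark.* Equation (3) shows why the limit in [2] persists for complex entries. (For even $n$, the circulant uses $\operatorname{Re}a_{n/2}$.) Let $C_\infty$ be multiplication by $f$, and obtain $A_\infty$ by deleting the blocks that couple negative and nonnegative powers. Number the rows and columns of $C$ and $A$ modulo $n$, with 0 in the middle. Then $C-A$ tends in norm to the compact operator $C_\infty-A_\infty$, while $C^{-1/2}$ tends strongly to $C_\infty^{-1/2}$. So $C^{-1/2}(C-A)C^{-1/2}$ converges in norm. By (3),

$$C_\infty(u\pm Ju)=(1\pm\nu)A_\infty(u\pm Ju).$$

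This gives the pairs $1/(1\pm\nu)$, and it shows that $\nu<1$.

We will evaluate eigenvectors at $z=1$. The regularity that permits this goes back to Adamjan, Arov, and Krein [11].

LEMMA 1. *A bounded sequence that solves* (1) *belongs to $l^1$.*

*Proof.* The Wiener–Hopf factorization gives an inverse of $T$ that is bounded on both $l^1$ and $l^\infty$. Split $\nu^{-1}T^{-1}K$ into $K_0+K_1$, where $K_0$ comes from finitely many counterdiagonals of $H$ and $K_1$ has norm below 1 on both spaces. Then $u=\sum_{l\geq0}K_1^lK_0u$. Since $K_0u$ is in $l^1$, so is $u$. ∎

LEMMA 2. *Put $\rho=(1-\nu^2)^{1/2}$. If a move takes $f$ to $\hat f$, then $E_\nu(f)$ is mapped onto $E_\nu(\hat f)$, with the energy product preserved, by*

$$\text{(I)}\quad\hat u=i\rho p,\quad\hat p=\frac{iu}\rho;\qquad\qquad\text{(II)}\quad\hat u=i(2p-Fu),\quad\hat p=\frac{ip}F.\tag{4}$$

*Proof.* Applying $J$ to (3) gives $fJu=Jp+\nu p$. Hence $\rho^2p/f=u-\nu Ju$. Multiply by $i/\rho$ and use $J(iu)=-iJu$. The result is (3) for $1/f$. The energy product is preserved because $T$ is Hermitian.

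For move II, substitute $2f=F+\bar F$ and (3):

$$f(2p-Fu)=\bar Fp-\nu F\,Jp.$$

Multiplication by $i/|F|^2$ gives $\hat f\hat u=\hat p+\nu J\hat p$. Also

$$2p-Fu=\bar Fu-2\nu Jp=P_+(\bar Fu).\tag{5}$$

For a second pair $u',p'$ it follows that $\langle\hat p',\hat u\rangle=\langle p'/F,\bar Fu\rangle=\langle p',u\rangle$.

Both maps are therefore one-to-one. The moves can be undone, so the dimensions agree and the maps are onto. ∎

**4. The matrices $X$ and $Y$.** Choose eigenvectors $u_j$ that are orthonormal in energy, and put $p_j=Tu_j$. Their values at $z=1$ give the numbers

$$\beta_j=\frac{p_j(1)}{\sqrt{f(1)}},\qquad\gamma_j=\sqrt{f(1)}\,u_j(1)=\beta_j+\nu_j\bar\beta_j.$$

The last equality is (3). For $\varphi=\sum\varphi_lz^l$ in the Wiener class, let $\Lambda(\varphi)=\frac12\varphi_0+\sum_{l>0}\varphi_l$. We define

$$X_{jk}=\Lambda(p_k\bar u_j),\qquad Y_{jk}=\Lambda(u_k\bar p_j),\qquad\Sigma=\operatorname{diag}(\nu_j).$$

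None of these quantities changes when $f$ is multiplied by a constant. They satisfy three identities:

$$X-Y=\Sigma\beta\gamma^T,\qquad X^*+Y=\bar\beta\gamma^T,\qquad X\Sigma=\Sigma X^T.\tag{6}$$

For the first, substitute (3) into $(fu_k)\bar u_j=u_k\overline{(fu_j)}$:

$$p_k\bar u_j+\nu_k\bar z\bar p_k\bar u_j=u_k\bar p_j+\nu_jzu_kp_j.$$

Now apply $\Lambda$, which annihilates the negative powers and evaluates the positive powers at 1. The second identity is the rule $\Lambda(\varphi)+\overline{\Lambda(\bar\varphi)}=\varphi(1)$ for $\varphi=u_k\bar p_j$. For the third, apply $\Lambda$ to

$$\bar zf\bar u_k\bar u_j=\bar z\bar p_k\bar u_j+\nu_kp_k\bar u_j.$$

The left side is symmetric in $j$ and $k$, and so is $\nu_kX_{jk}$.

Together the identities yield

$$X_{jk}+\frac{\nu_k}{\nu_j}\,\overline{X_{jk}}=\bar\gamma_j\gamma_k.\tag{7}$$

When $\nu_j\neq\nu_k$, this determines $X_{jk}$. When $\nu_j=\nu_k$, it says that $\bar\gamma_j\gamma_k$ is real.

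We also record that $X_{jk}=\langle Gp_k,u_j\rangle$, where

$$Gp=\frac12p+\frac{p-p(1)}{z-1}.\tag{8}$$

The matrix of $G$ has $\frac12$ on the diagonal and ones everywhere above it. It takes $l^1$ to $l^\infty$, so the pairing makes sense.

**5. Multiple eigenvalues.** We now justify the definition of shape. The same lemma shows that an eigenvector for a simple eigenvalue cannot vanish at $z=1$.

LEMMA 3. *For $u$ in $E_\nu$, the power series $\xi u$ belongs to $E_\nu$ if and only if $u(1)=0$. In that case $T(\xi u)=\xi Tu$. The space $E_\nu$ has a basis $h,\xi h,\dots,\xi^{m-1}h$, with $h$ unique up to a real factor. The last vector is the only one that is nonzero at $z=1$.*

*Proof.* If $\xi u$ is in $E_\nu$, it is a bounded function and $u(1)=0$. Conversely, suppose $u(1)=0$. Then $p(1)=0$ by (3), so the coefficients of $\xi u$ and $\xi p$ tend to zero. The same is true of the two-sided sequence

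$$d=f\cdot(\xi u)-\xi p-\nu J(\xi p),$$

in which multiplication by $f$ means convolution. Applying $J$ to $(z-1)\xi p=i(z+1)p$ gives $(z-1)J(\xi p)=i(z+1)Jp$. Therefore

$$(z-1)d=i(z+1)(fu-p-\nu Jp)=0.$$

The sequence $d$ is constant, and so it is zero. Thus $\xi u$ and $\xi p$ satisfy (3), and Lemma 1 puts $\xi u$ in $E_\nu$.

By (7), the values $u(1)$ for $u$ in $E_\nu$ lie on one real line through the origin. So $u(1)=0$ is at most one real condition. Imposing it successively on $u,\xi u,\dots,\xi^{m-2}u$ leaves a nonzero solution $h$. The vectors $h,\dots,\xi^{m-1}h$ are independent and form a basis.

Any other choice is $q(\xi)h$ for a real polynomial $q$. Since $\xi^{m-1}q(\xi)$ must have degree below $m$, that polynomial is constant. Finally $\xi^mh$ is not in $E_\nu$, so $\xi^{m-1}h$ does not vanish at 1. ∎

The numbers (2), together with the normalization, are the entries of the Gram matrix of this basis. The maps (4) only multiply $u$ and $p$ by fixed functions, so they send $\xi^lh$ to $\xi^l\hat h$. By Lemma 2, *the moves preserve the shapes as well as the eigenvalues.*

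Gram–Schmidt applied to $h,\dots,\xi^{m-1}h$ produces the ***standard basis*** of $E_\nu$. Its vectors are $q_l(\xi)h$, with polynomials $q_l$ that depend only on the shape. Let $u_j$ be the last of them. The ***coordinates*** attached to $\nu$ are

$$\beta=\beta_j\neq0\qquad\text{and}\qquad\omega=\operatorname{Im}Y_{jj}=\operatorname{Im}(X_{jj}-\nu\beta^2).\tag{9}$$

The two expressions for $\omega$ agree by (6). The sign of $h$ is chosen once and then carried along by (4).

LEMMA 4. *In the standard bases, the sections of $X$ and $Y$ that belong to finitely many eigenspaces are determined by the corresponding eigenvalues, shapes, and coordinates.*

*Proof.* Each eigenspace has only one nonzero $\beta_j$, so the vectors $\beta$ and $\gamma$ are known. Equation (7) gives the entries of $X$ between different eigenspaces.

The block within one eigenspace is symmetric, by (6). If $u_k$ is not the last vector, then $p_k(1)=0$ and (8) gives $Gp_k=\xi p_k/2i$. Hence $X_{jk}=\langle T(\xi u_k),u_j\rangle/2i$, which depends only on the shape. The one remaining entry is the last on the diagonal. It equals $\frac12|\gamma_j|^2+i(\omega+\nu\operatorname{Im}\beta^2)$. Finally $Y=X-\Sigma\beta\gamma^T$. ∎

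**6. A rotation and a stretch.** We can now compute what the moves do to the coordinates.

For move II, write $F(1)=f(1)e^{i\phi}/\cos\phi$. The constant $c$ lets us choose any $\phi$ between $-\pi/2$ and $\pi/2$. From (4) we have $\hat\beta=ie^{-i\phi}\beta$. From (5),

$$\hat X_{jj}=\Lambda\Big(\frac pF\,(F\bar u-2\nu zp)\Big)=X_{jj}-\frac{2\nu p(1)^2}{F(1)}=X_{jj}-\nu\beta^2+\nu\hat\beta^2 .$$

So $\omega$ is unchanged. Move II is the ***rotation***

$$R_\alpha:\ (\beta,\omega)\to(e^{i\alpha}\beta,\ \omega),\qquad\alpha=\frac\pi2-\phi.$$

The angle is the same for every eigenvalue. A single move gives any $\alpha$ in $(0,\pi)$, and repeated moves give every angle.

For move I, formula (4) gives $\hat\beta=i\gamma/\rho$ and

$$\hat X_{jk}=\frac{\rho_j}{\rho_k}Y_{jk},\qquad\hat Y_{jk}=\frac{\rho_k}{\rho_j}X_{jk}.\tag{10}$$

Thus $\hat\omega=\omega+\nu\operatorname{Im}\beta^2$. With $\beta=x+iy$, move I is $R_{\pi/2}S$, where $S$ is the ***stretch***

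$$S:\ (x,y,\omega)\to(\kappa^{1/2}x,\ \kappa^{-1/2}y,\ \omega+2\nu xy).\tag{11}$$

Since $(R_{\pi/2}S)^2=R_\pi$, both $S$ and $S^{-1}$ are produced by moves. So is every element of the group generated by $S$ and the rotations.

THEOREM 2. *Fix $r$ distinct eigenvalues of $f$. Finitely many moves bring their coordinates to any prescribed point of $\big((\mathbb C\setminus\{0\})\times\mathbb R\big)^r$.*

*Proof.* We number the distinct eigenvalues by $j=1,\dots,r$. For each integer $k$, differentiate $S^{-k}R_\alpha S^k$ at $\alpha=0$. The resulting tangent vector $Z_k$ has components

$$\dot x_j=-\kappa_j^{-k}y_j,\qquad\dot y_j=\kappa_j^kx_j,\qquad\dot\omega_j=-2k\nu_j(\kappa_j^kx_j^2-\kappa_j^{-k}y_j^2).$$

A rotation reaches a point where all $x_j$ and $y_j$ are nonzero. Suppose that a vector with components $(b_j,c_j,d_j)$ is orthogonal there to every $Z_k$. Then for all $k$,

$$\sum_j\kappa_j^k\,x_j(c_j-2k\nu_jd_jx_j)-\sum_j\kappa_j^{-k}\,y_j(b_j-2k\nu_jd_jy_j)=0.$$

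The $2r$ numbers $\kappa_j^{\pm1}$ are distinct. Hence the sequences $\kappa_j^{\pm k}$ and $k\kappa_j^{\pm k}$ are linearly independent, and $b_j=c_j=d_j=0$.

Thus some $3r$ of the $Z_k$ form a basis of the tangent space. Compose the corresponding maps $S^{-k}R_\alpha S^k$, each with its own angle. By the inverse function theorem, the orbit contains an open set. The group acts by homeomorphisms, so the whole orbit is open. The orbits are disjoint and the space is connected, and therefore there is only one orbit. ∎

**7. Rational symbols.** It remains to recover $f$ from $X$ and $Y$. We use Kronecker's theorem [5]: $H$ has finite rank exactly when $f$ is rational. In that case write $f=|P/Q|^2$, with coprime polynomials that have no zeros in the closed disk. The rank is $N=\max(\deg P,\deg Q)$, the number of poles of $f$ outside the disk including infinity. The range of $H$ consists of the functions $q/Q$ with $\deg q<N$.

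On that range the backward shift $B$ satisfies $\det(I-zB)=Q(z)/Q(0)$, and $G=\frac12(I+B)(I-B)^{-1}$. The vectors $p_k$ form a basis, with $\langle p_k,u_j\rangle=\delta_{jk}$. Therefore $X$ is the matrix of $G$. In the variable $s=\frac12(1+z)/(1-z)$ we have

$$sI+G=\frac{(I-zB)(I-B)^{-1}}{1-z},\qquad\text{so}\qquad\det(sI+X)=\frac{Q(z)}{Q(1)(1-z)^N}.\tag{12}$$

Apply this also to $1/f$, whose matrix $\hat X$ is similar to $Y$ by (10). The same formula then connects $Y$ to $P$. On the circle we obtain

$$\frac{f(z)}{f(1)}=\left|\frac{\det(sI+Y)}{\det(sI+X)}\right|^2.\tag{13}$$

*Proof of Theorem* 1(a). Necessity was shown in §5. Suppose $g$ has the same eigenvalues and shapes as $f$. Then it is rational by Kronecker's theorem. Theorem 2 moves $f$ to a symbol with the coordinates of $g$. By Lemma 4 and (13), that symbol is a constant multiple of $g$. ∎

For $N=1$ there is a simple picture. The pole and the zero are represented by points $X$ and $Y$ in the right half plane, and $\nu=|X-Y|/|\bar X+Y|$ fixes the hyperbolic distance between them. They are like the feet of a pair of compasses. Move II swings $X$ around $Y$, and move I changes feet. Theorem 2 says that compasses with different openings can be walked to separate destinations by one common sequence of turns.

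*Example* 3. The shapes cannot be omitted. For $f=(1-t^2)/|1-tz^2|^2$ with $0<t<1$, the only eigenvalue is $t$, and it is double. Here $h=i(1-z)/\sqrt2$ and $\xi h=(1+z)/\sqrt2$, so the shape is $(0,1)$.

Now let $b=(z-r)/(1-rz)$ with $-1<r<1$. The unitary map $u\to\sqrt{1-r^2}\,(u\circ b)/(1-rz)$ commutes with $P_+$ and $J$. By (3), the symbol $f\circ b$ has the same double eigenvalue. But $\xi\circ b=\xi\,(1-r)/(1+r)$, so its shape is $\big(0,(1+r)^2/(1-r)^2\big)$. No two of these symbols are connected by moves.

**8. Summable eigenvalues.** With infinitely many eigenvalues, Theorem 2 controls only finitely many coordinates at a time. We need to know that the others matter little, wherever the moves have sent them.

Let $X_N$ and $Y_N$ be the leading sections of order $N$, and put

$$w_N=\frac{\det(sI+Y_N)}{\det(sI+X_N)},\qquad w_0=1.$$

If $\nu_N>\nu_{N+1}$, this function does not depend on the choice of eigenvectors. Another choice changes both sections by a real orthogonal similarity.

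LEMMA 5. *Suppose $\sum\nu_j<\infty$ and $\nu_N>\nu_{N+1}$. At all but countably many points of the circle,*

$$\left|\log\frac{f}{f(1)}-\log|w_N|^2\right|\leq2\sum_{j>N}\log\kappa_j.\tag{14}$$

For rational $f$ this is a form of Green's bound for balanced stochastic truncation [12]. The passage to trace class is in the spirit of Glover, Curtain, and Partington [13]. We give a direct proof.

*Proof.* First we compare $w_j$ with $w_{j-1}$, for any $j$. On the circle $s$ is imaginary, so $\mathsf X=sI+X_j$ and $\mathsf Y=sI+Y_j$ still satisfy (6). Exclude $z=1$ and the finitely many points where one of the four determinants vanishes. There are vectors $v$ and $v'$, each with last component 1, such that

$$\mathsf Xv=(0,\dots,0,\delta)^T,\qquad\mathsf Yv'=(0,\dots,0,\delta')^T.$$

The numbers $\delta$ and $\delta'$ are the last pivots, so $w_j/w_{j-1}=\delta'/\delta$.

Multiply the first identity in (6) by $v^T\Sigma^{-1}$ on the left and by $v'$ on the right, using the symmetry of $\Sigma^{-1}\mathsf X$. Multiply the second by $v^*$ and $v'$. The results are

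$$\delta-\delta'=\nu_j\,(\beta^Tv)(\gamma^Tv'),\qquad\bar\delta+\delta'=\overline{(\beta^Tv)}\,(\gamma^Tv').$$

Hence $|\delta-\delta'|\leq\nu_j(|\delta|+|\delta'|)$, which gives $\kappa_j^{-1}\leq|w_j/w_{j-1}|\leq\kappa_j$. For rational $f$, we obtain (14) by multiplying these inequalities and using (13).

For general $f$, let $f_n$ be its Fejér means. They are positive trigonometric polynomials, and they converge to $f$ in the Wiener norm. The matrix $H$ is of trace class because $V$ is. Rotating $f$ through an angle $\alpha$ multiplies $H$ on both sides by $\operatorname{diag}(e^{i(k+1/2)\alpha})$, and the product is continuous in $\alpha$ in the trace norm. Averaging with the Fejér kernel shows that $H(f_n)\to H$ in that norm. The same follows for $V$, and therefore $\sum_j|\nu_j(f_n)-\nu_j|\to0$. Since $\nu_1<1$, the right sides of (14) converge.

On $l^1$, the operators $T^{-1}K$ for $f_n$ converge in norm to the corresponding operator for $f$, which is compact. Scale the first $N$ eigenvectors of $f_n$ to have $l^1$ norm 1. Their eigenvalues stay away from zero, so a subsequence converges in $l^1$ to nonzero eigenvectors of $f$. Restoring the energy normalization preserves this convergence, and the limits are orthonormal. Thus the sections $X_N$ and $Y_N$ converge, and (14) passes to the limit. ∎

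*Proof of Theorem* 1(b). Suppose the eigenvalues and shapes agree. By part (a) we may assume that there are infinitely many eigenvalues. For each $N$ with $\nu_N>\nu_{N+1}$, Theorem 2 moves $f$ to a symbol $f_N$ that has the coordinates of $g$ for $\nu_1,\dots,\nu_N$. Scale it so that $f_N(1)=g(1)$. By Lemma 4, the two symbols share the same $w_N$. Lemma 5 and continuity give

$$\max_{|z|=1}\left|\log\frac{f_N}g\right|\leq4\sum_{j>N}\log\kappa_j\to0.\tag{15}$$

This uniform convergence improves itself. The matrices $H(f_N)-H(g)$ tend to zero in operator norm. Their singular values of index $2j-1$ and $2j$ are at most $(\max f_N+\max g)\nu_j$. By dominated convergence they tend to zero in trace norm. That norm bounds the $l^1$ norm of any diagonal, and two adjacent diagonals of $H$ contain all of $a_1,a_2,\dots$. Hence $f_N\to g$ in the Wiener norm.

Conversely, suppose that symbols $f_N$ obtained from $f$ converge to $g$ in the Wiener norm. Then $V(f_N)\to V(g)$, so the eigenvalues and multiplicities agree. Fix $\nu$. The bases $\xi^lh_N$ of $E_\nu(f_N)$ all have the same Gram matrix. By the compactness argument in Lemma 5, a subsequence converges in $l^1$ to vectors in $E_\nu(g)$. Those limits have the form $\xi^lh$ and the same Gram matrix. So the shapes agree. ∎

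We do not know whether part (b) remains true in the Wiener class when $\sum\nu_j=\infty$.

**9. Reduction to a band matrix.** With simple eigenvalues, the moves have enough freedom to put the poles anywhere.

THEOREM 3. *Suppose $f$ is rational with $N$ eigenvalues, all simple. Let $Q$ be any polynomial of degree at most $N$ with no zeros in the closed disk. Then finitely many moves take $f$ to a symbol $|P/Q|^2$ with $\deg P\leq N$. The choice $Q=1$ gives a Hermitian band matrix with $2N+1$ diagonals.*

The proof uses topological degree, a method that is familiar in inverse eigenvalue problems [14]. For Hankel operators with prescribed singular values and poles, compare [15].

*Proof.* Let $\Pi$ be the open right half plane. By (12) and (13), it is enough to give $X$ any prescribed eigenvalues in $\Pi$. Theorem 2 allows any $\gamma_j>0$ and any real $\omega_j$. Then the diagonal entries $\zeta_j=\frac12\gamma_j^2+i\omega_j$ of $X$ are arbitrary in $\Pi$. By (7), the other entries are $\nu_j\gamma_j\gamma_k/(\nu_j+\nu_k)$.

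Multiply those other entries by $\varepsilon\in[0,1]$. A similarity by $\Sigma^{1/2}$ turns the matrix into $M+i\operatorname{diag}(\omega_j)$ with $M$ real symmetric. The Cauchy matrix $1/(\nu_j+\nu_k)$ is positive definite, and hence so is $M$. Thus the characteristic polynomial defines a map from $[0,1]\times\Pi^N$ into the set of monic polynomials with all roots in $\Pi$. That set is open and connected in $\mathbb C^N$.

The map is proper. Suppose the polynomials remain in a compact subset. The real part of the trace bounds $M$. The real part of the trace of the square is $\operatorname{tr}M^2-\sum\omega_j^2$, which bounds the $\omega_j$. If some $\gamma_j$ approached zero, a limiting matrix would have the imaginary eigenvalue $i\omega_j$, and that is impossible.

The degree is therefore independent of $\varepsilon$. At $\varepsilon=0$ the map sends $\zeta$ to $\prod(\lambda-\zeta_j)$. It is holomorphic of degree $N!$. The map at $\varepsilon=1$ has nonzero degree, so it is onto. ∎

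**10. Real matrices and an example.** The preceding theorems pass through complex matrices, even when $f$ and $g$ are even. To keep the entries real we take $c=0$. Then each move is its own inverse, and the only thing to do is to alternate them. Let $\Phi$ be move I followed by move II.

Start from a rational even symbol $f=|Q_{-1}/Q_0|^2$ of rank $N$, written with real polynomials as in §7. Then $1/f=\operatorname{Re}(Q_1/Q_{-1})$ for a unique real polynomial $Q_1$ of degree at most $N$, and $\Phi f=|Q_0/Q_1|^2$. Nothing cancels, because the rank is still $N$. In general,

$$\Phi^kf=\left|\frac{Q_{k-1}}{Q_k}\right|^2,\qquad\operatorname{Re}\big(Q_{k+1}\bar Q_{k-1}\big)=|Q_k|^2\quad\text{on }|z|=1.\tag{16}$$

In the real case we keep track of signs, and write $\eta_j=\pm\nu_j$ for the nonzero eigenvalues of $T^{-1}H$. By (6) and (12), a first-order symbol $|1-t'z|^2/|1-tz|^2$ has $\eta=(t-t')/(1-tt')$. One might hope to read off the eigenvalues of a product from its factors, but the pentadiagonal example in [2] shows that this fails. The iteration makes it true in the limit.

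THEOREM 4. *Let $f$ be rational and even, with $\eta_1>\cdots>\eta_N$ of distinct absolute values. For large $k$, the polynomial $Q_k$ is a multiple of $\prod_j(1-t_{j,k}z)$ with real numbers $1>t_{1,k}>\cdots>t_{N,k}>-1$. As $k\to\infty$,*

$$\frac{t_{j,k}-t_{j,k-1}}{1-t_{j,k}\,t_{j,k-1}}\to\eta_j.\tag{17}$$

*Proof.* The vector $u_j$ is real when $\eta_j>0$ and imaginary when $\eta_j<0$. Remove those factors of $i$ by a diagonal similarity, and choose the signs to make the values at 1 positive. By (7), the matrix $X$ becomes

$$\left(\frac{\eta_j\,|\gamma_j|\,|\gamma_l|}{\eta_j+\eta_l}\right)_{j,l=1}^N .$$

In coordinates $\Phi=R_\pi S$. By (11), it keeps each $\beta_j$ on its axis, so it preserves the sign of $\eta_j$. It multiplies $|\gamma_j|^2$ by $d_j=(1+\eta_j)/(1-\eta_j)$.

Cauchy's determinant formula gives all principal minors of the matrix $X^{(k)}$ for $\Phi^kf$. Summing over subsets $\sigma$ of $\{1,\dots,N\}$, we find

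$$\det(sI+X^{(k)})=\sum_\sigma c_\sigma\,s^{N-|\sigma|}\prod_{j\in\sigma}d_j^k,\qquad c_\sigma=\prod_{j\in\sigma}\frac{|\gamma_j|^2}2\prod_{\substack{j<l\\ j,l\in\sigma}}\left(\frac{\eta_j-\eta_l}{\eta_j+\eta_l}\right)^2>0.\tag{18}$$

With (12), this solves the recursion (16) explicitly, up to constant factors.

Write $c_j$ for $c_{\{1,\dots,j\}}$, with $c_0=1$. Substitute $s=-\lambda d_j^k$ into (18), and divide by $(d_1\cdots d_j)^kd_j^{(N-j)k}$. Since $d_1>\cdots>d_N>0$, only two terms survive as $k\to\infty$. The limit is $(-\lambda)^{N-j}(c_j-c_{j-1}\lambda)$, which changes sign at $\lambda=c_j/c_{j-1}$. Thus $X^{(k)}$ has a positive eigenvalue

$$\mu_{j,k}\sim\frac{c_j}{c_{j-1}}\,d_j^k .$$

For large $k$ these $N$ eigenvalues are distinct and decreasing in $j$. By (12) they equal $\frac12(1+t_{j,k})/(1-t_{j,k})$. The left side of (17) is then

$$\frac{\mu_{j,k}-\mu_{j,k-1}}{\mu_{j,k}+\mu_{j,k-1}}\to\frac{d_j-1}{d_j+1}=\eta_j.\qquad∎$$

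Table 1 follows $f=|1-z/2|^{-4}$, the reciprocal of the pentadiagonal example. Its eigenvalues are $\eta=(3\pm\sqrt{13})/8$, or $.82569$ and $-.07569$. Up to constant factors, (16) gives

$$Q_{-1}=1,\quad Q_0=4-4z+z^2,\quad Q_1=33-40z+8z^2,\quad Q_2=932-1092z+163z^2.$$

The last two columns are the quotients in (17).

TABLE 1

| $k$ | $t_{1,k}$ | $t_{2,k}$ | first factor | second factor |
|---|---|---|---|---|
| 0 | .50000 | .50000 | .50000 | .50000 |
| 1 | .95945 | .25267 | .88310 | −.28310 |
| 2 | .99610 | .17558 | .82728 | −.08067 |
| 3 | .99963 | .10084 | .82582 | −.07609 |
| 4 | .99996 | .02531 | .82570 | −.07573 |

The behavior recalls Rutishauser's qd algorithm [16], in which an isospectral iteration pulls a problem apart into pieces of order one. We do not propose (16) as a numerical method, because the poles run toward the unit circle. After four steps the entries of the Toeplitz matrix decay like $(.99996)^{|l|}$, where at the start they decayed like $|l|\,2^{-|l|}$. The limiting spectrum of $C^{-1}A$ is the same in every row of the table.
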